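# Counting the Solutions of Decomposable Generalized Equations with the Punctured Coderivative

Claude

*Autonomous unpublished manuscript*

**Abstract** To study metric subregularity, Maréchal weakened the Mordukhovich criterion by using a coderivative that ignores the graph points lying over the reference point. We ask how many solutions this condition permits. We consider square $C^1$ systems whose set-valued part is the subdifferential of an arbitrary support function composed with a $C^2$ submersion vanishing at the reference point. We prove that, in every dimension, a slightly perturbed equation has at most two nearby solutions off the ignored slice. If there are no auxiliary variables, or if their Jacobian block is invertible, exactly three behaviours are possible: strong regularity, a fold with up to two solutions, and a pleat with up to three. Sign tests on the critical cone decide among them. This extends, in local form, the Kojima–Saigal theorem on negative principal minors from the orthant to all closed convex cones. We give applications to Nash and Cournot games.

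**Keywords** Generalized equation · Coderivative · Strong regularity · Number of solutions · Topological degree

**Mathematics Subject Classification** 90C31 · 90C33 · 49J53

## 1 Introduction

The Mordukhovich criterion characterizes metric regularity [2]. Metric subregularity follows from weaker conditions, which use outer or directional coderivatives (see, e.g., [3,4]). In [1], Maréchal introduced the coderivative $D^*_{\neq}F$, which collects only limits of normals at graph points with $x\neq\bar x$. We call it the *punctured coderivative*. It obeys the sum rule with smooth functions, and it leads to a sufficient condition for the subregularity of $F(x)+f(x,y)$.

For many variational inequalities, the Mordukhovich criterion also determines the number of solutions. Dontchev and Rockafellar [5], building on [6], proved that it implies local uniqueness over polyhedral sets. Ma and Sun [7] extended this to $C^2$-cone reducible sets and showed that it fails for general convex sets. Ouyang and Milzarek [8] characterized the same implication for definable prox-regular subdifferentials. All these results start from metric regularity. To our knowledge, the number of solutions under the punctured condition has not been studied.

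In this article we determine it when $F$ is the subdifferential of a decomposable function, in the sense of Shapiro [9], whose inner map is a submersion. There are at most two nearby solutions with $x\ne\bar x$ (Theorem 3.2). If the Jacobian block of the variable $y$ is invertible or absent, the equation is strongly regular, a fold or a pleat (Theorem 3.1). The underlying convex set is arbitrary: it need not be polyhedral or definable, and its projection need not be directionally differentiable.

The closest earlier result comes from complementarity theory. At the vertex of the orthant, with zero multiplier, the punctured condition turns out to mean that the principal minors of the Jacobian are all positive or all negative (Lemma 4.1). Kojima and Saigal proved that negative principal minors allow at most three solutions, for linear problems [10] and, under a condition at infinity, for nonlinear ones [11]. Thus the punctured coderivative gives a form of their hypothesis that makes sense on any convex cone, and we show that their bound survives. From [7] we take the reduction to a projection map based at a point of the convex set, and the idea of computing its index from one well-chosen fibre.

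Sect. 2 proves local injectivity off the slice and computes the degree. Sect. 3 contains the main theorems and two examples. Sect. 4 treats Nash and Cournot games.

## 2 Punctured Coderivative and Local Injectivity

All norms are Euclidean, $\mathbb B(x,r)$ is an open ball, and sets converge in the sense of Painlevé–Kuratowski. We write $Gr(F)$ for a graph, $N(\Omega,x)$ for the limiting normal cone and $D^*F$ for the limiting coderivative [2].

For a closed convex set $C$, the symbols $N_C$, $T_C$, $P_C$ and $\sigma_C$ denote the normal cone, the tangent cone, the projection and the support function. A boundary point is *smooth* if its normal cone is a ray. When $\operatorname{int}C\ne\emptyset$, smooth points are dense in $\operatorname{bd}C$. The polar of a cone $K$ is $K^\circ$.

A mapping is *strongly regular* at a point of its graph if its inverse has a single-valued Lipschitz localization there. It is *strongly subregular* if it is metrically subregular and the reference solution is isolated.

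**Definition 2.1** [1] For $(\bar x,\bar s)\in Gr(F)$, the punctured coderivative is
$$
D^*_{\neq}F(\bar x|\bar s)(s^*):=\Big\{x^*:\ (x^*,-s^*)\in\operatorname*{Limsup}_{\substack{(x,s)\to(\bar x,\bar s)\\ (x,s)\in Gr(F),\ x\ne\bar x}}N(Gr(F),(x,s))\Big\}.
$$

Besides the basic properties of the Brouwer degree, we use three known facts.

(F1) If $G\subset\mathbb R^d\times\mathbb R^d$ is a maximal monotone graph, then $(u,v)\mapsto u+v$ is a bijection from $G$ onto $\mathbb R^d$ that multiplies distances by a factor in $[1,\sqrt2]$. A sequence of maximal monotone graphs with a common point has a subsequence converging to a maximal monotone graph [12, Chap. 12].

(F2) A continuous, locally injective map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is open. Its index (local degree) is $\pm1$ and is locally constant [13]. We call this index its *orientation*.

(F3) A local homeomorphism $h:\mathbb R^d\to\mathbb R^d$ is bijective if $\liminf_{p'\to p}\|h(p')-h(p)\|/\|p'-p\|$ is bounded below by a positive constant independent of $p$ [14].

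The bound on the number of solutions comes from the following lemma.

**Lemma 2.1** *Let $T\ne\mathbb R^d$ be a closed convex cone with nonempty interior, let $K=T^\circ$, and let $M$ be a $d\times d$ matrix. Suppose that $h:=P_T+MP_K$ is locally injective outside $T$. Then $h^{-1}(0)=\{0\}$, and $h$ has a constant orientation $\varepsilon$ outside $T$. Let $\iota$ be the index of $h$ at $0$. If $MK\subset T$, then $\varepsilon=-1$ and $\iota=0$. Otherwise $\iota=\varepsilon$.*

*Proof* The complement of $T$ is star-shaped about any point of $-\operatorname{int}T$, so $\varepsilon$ is constant. The map $h$ is positively homogeneous and equals the identity on $T$. A zero outside $T$ would give a ray of zeros, so $h^{-1}(0)=\{0\}$ and $h$ is proper.

Let $\nu(q)$ be the number of preimages of $q$ outside $T$. If $q\notin\operatorname{bd}T$, its fibre is compact and discrete, and
$$
\iota=\mathbf 1_T(q)+\varepsilon\,\nu(q),\tag{1}
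$$
where $\mathbf 1_T$ equals $1$ on $T$ and $0$ elsewhere.

Put $E:=T\cap(-T)=K^\perp$, and note that $E\subset\operatorname{bd}T$. On $E+K$, the map $h$ agrees with the linear map $\Lambda:=P_E+MP_{E^\perp}$. The set $(E+K)\setminus E$ has interior points and misses $T$, so $\Lambda$ is invertible. Hence $Q:=\Lambda(E+K)=E+MK$ is a convex cone with nonempty interior.

We claim that $\nu(q)=1$ for every $q\in Q\setminus E$. One preimage outside $T$ is $\Lambda^{-1}q$. Let $p$ be any such preimage, and put $u=P_Tp$ and $v=P_Kp\neq0$. For $0<t\le1$,
$$
h(tu+v)=tu+Mv=tq+(1-t)Mv\in Q.
$$
Therefore $tu+v$ and $\Lambda^{-1}(tu+Mv)=t\Lambda^{-1}u+v$ have the same image under $h$. Both tend to $v\notin T$ as $t\downarrow0$. Local injectivity gives $u=\Lambda^{-1}u$, and so $p=\Lambda^{-1}q$.

If $MK\not\subset T$, take $q\in Q\setminus T$ in (1) to get $\iota=\varepsilon$. If $MK\subset T$, then $h$ takes its values in $T$, so $\iota=0$. A point $q\in\operatorname{int}Q\subset\operatorname{int}T$ then gives $0=1+\varepsilon$. □

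A coderivative condition gives openness, whereas Lemma 2.1 needs local injectivity. The next proposition supplies the missing step.

Let $L:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ be linear, let $G$ be closed and let $U$ be open. We say that $L$ is *$\tau$-open on $G$ in $U$* if
$$
\overline{\mathbb B}(Lw,\tau r)\subset L\big(G\cap\overline{\mathbb B}(w,r)\big)\quad\text{whenever } w\in G,\ \overline{\mathbb B}(w,r)\subset U.
$$
We omit $U$ when it is the whole space. Suppose that $G_k\to G$ and that $L$ is $\tau$-open on $G_k$ in $\mathbb B(0,R_k)$, with $R_k\to\infty$. Passing to the limit in the preimages shows that $L$ is $\tau$-open on $G$. We put
$$
G^{\alpha,\beta}:=\{(\alpha u,\beta v):(u,v)\in G\}.
$$

**Proposition 2.1** *Let $G$ be a maximal monotone graph and let $\tau>0$. If $L$ is $\tau$-open on $G^{\alpha,\beta}$ for all $\alpha,\beta>0$, then $L$ is injective on $G$.*

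*Proof* Call a maximal monotone graph *admissible* if it satisfies this hypothesis. Translations, the scalings above and limits preserve admissibility. The statement is unchanged if $u$ and $v$ are exchanged in both $G$ and $L$.

We use induction on $d$. The case $d=1$ follows from (F1), since an open continuous function on $\mathbb R$ is injective. Let $d\ge2$.

*Step 1: flat graphs.* Call a graph *flat* if its domain or its range lies in an affine hyperplane. By monotonicity, this holds if the graph contains a line with direction $(e,0)$ or $(0,e)$.

Let $G$ be admissible and flat. After a translation and possibly an exchange, we have $\langle e,v\rangle=0$ on $G$ for some $e\ne0$. Maximality gives $G=G_1+\mathbb R(e,0)$, where $G_1$ is maximal monotone in $e^\perp\times e^\perp$. Since $L(G)=\mathbb R^d$ and $L(G_1)$ has measure zero, $L(e,0)\ne0$.

Let $\pi$ be the orthogonal projection onto $L(e,0)^\perp$. Then $\pi L$ is $\tau$-open on every $G_1^{\alpha,\beta}$. By induction it is injective on $G_1$, and hence $L$ is injective on $G$.

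*Step 2: cones.* Let $G=Gr(N_T)$ be admissible, where $T$ is a closed convex cone. We show that $L$ is injective on $G$. By Step 1, we may assume that $T$ and $K=T^\circ$ have nonempty interiors.

Suppose that distinct points $w_k,w_k'\in G$ tend to $(u,v)\neq0$ and satisfy $Lw_k=Lw_k'$. Let $H$ be a subsequential limit of $(G-w_k)/\|w_k'-w_k\|$. It is admissible, and it contains $0$ and a unit vector of $\ker L$. Since $G^{\alpha,\beta}=G$, it also contains $\mathbb R(u,0)$ and $\mathbb R(0,v)$. Thus $H$ is flat, contrary to Step 1. So $L$ is locally injective on $G\setminus\{0\}$.

Write $L(u,v)=Au+Bv$. The matrix $A$ is invertible because $T\times\{0\}\subset G$. The map $h=P_T+A^{-1}BP_K$ is locally injective on the connected set $\mathbb R^d\setminus\{0\}$ and equals the identity on $T$. Hence $\varepsilon=1$ in Lemma 2.1, and $\iota=1$. By (1), every point outside $\operatorname{bd}T$ has exactly one preimage. Since $h$ is open, the set of points with several preimages is open, and is therefore empty.

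*Step 3: reduction to the values of $G$.* Let $G$ be admissible. For $u_0$ in its domain, put
$$
G(u_0):=\{v:(u_0,v)\in G\},\qquad G[u_0]:=\{(u,v):u\in N_{G(u_0)}(v)\}.
$$
Then
$$
(G-(u_0,0))^{\alpha,1}\to G[u_0]\quad\text{as }\alpha\to\infty.\tag{2}
$$
Indeed, every subsequential limit contains $\{0\}\times G(u_0)$ and has its range in $G(u_0)$. It lies in $G[u_0]$ by monotonicity and equals it by maximality. In particular, $G[u_0]$ is admissible.

Assume that $L$ is injective on every $G[u_0]$. We prove that it is injective on $G$. Local injectivity suffices: together with openness it gives $\|Lw'-Lw\|\ge\tau\|w'-w\|$ for $w'\in G$ near $w\in G$, and then (F1) and (F3) apply.

Fix $\lambda>1$ with $(\lambda-1)(1+\|L\|/\tau)\le1/2$. For $w=(u,v)\in G$, put $G_j:=(G-w)^{\lambda^j,1}$. If $\omega=(\xi,\eta)\in G_j\cap\ker L$, then $(\lambda\xi,\eta)\in G_{j+1}$, and
$$
\|L(\lambda\xi,\eta)\|\le(\lambda-1)\|L\|\|\omega\|.
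$$
By openness, $G_{j+1}\cap\ker L$ has a point within $\|\omega\|/2$ of $\omega$. Consequently, every $w'\in G\setminus\{w\}$ with $Lw'=Lw$ generates a sequence
$$
\omega_0=w'-w,\qquad \omega_j\in G_j\cap\ker L,\qquad 0<\|\omega_{j+1}\|\le\tfrac32\|\omega_j\|.\tag{3}
$$

Call $w$ *good* if one of the following holds:

(i) $G$ contains a curve $w+t(e,e')+o(t)$, defined for real $t$ near $0$, with $e\ne0$;

(ii) $v\in\operatorname{int}G(u)$.

Good points are dense in $G$. Indeed, $u$ is a Lipschitz function of $u+v$. On any ball, this function either has a nonzero derivative somewhere, which gives (i), or is constant, which gives (ii).

If $w$ is good, the sequence (3) is unbounded. Suppose otherwise, and let $H$ be a subsequential limit of $G_j/\|\omega_j\|$. It is admissible, and $L$ is not injective on it. In case (i), taking $t=s\|\omega_j\|\lambda^{-j}$ shows that $(se,0)\in H$ for every $s\in\mathbb R$. In case (ii), all cluster points of $(\omega_j)$ belong to $(G[u]-(0,v))\cap\ker L=\{0\}$, by (2). Thus $\omega_j\to0$ and $H\supset\{0\}\times\mathbb R^d$. In both cases $H$ is flat, contrary to Step 1.

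Now suppose that $L$ is not locally injective at $w_*=(u_*,v_*)\in G$. By density and openness, there are distinct points $w_k=(u_k,v_k)$ and $w_k'$ of $G$, tending to $w_*$, with $w_k$ good and $Lw_k=Lw_k'$. Stop the corresponding sequence (3) at the first index $j_k$ at which its norm exceeds $1$. For large $k$ this norm is at most $3/2$, and $\alpha_k:=\lambda^{j_k}\to\infty$. Along a subsequence, $(G-w_k)^{\alpha_k,1}$ converges to an admissible graph $H$ on which $L$ is not injective.

If $\alpha_k(u_k-u_*)$ has a bounded subsequence, then $H$ is a translate of $G[u_*]$ by (2), contrary to our assumption. We may therefore suppose that
$$
\alpha_k\|u_k-u_*\|\to\infty,\qquad \frac{u_k-u_*}{\|u_k-u_*\|}\to e.
$$
Let $(\xi,\eta)\in H$. Choose $(\tilde u_k,\tilde v_k)\in G$ with $(\alpha_k(\tilde u_k-u_k),\tilde v_k-v_k)\to(\xi,\eta)$. Then $(u_*,v_*+\eta)\in G$ and $(\tilde u_k-u_*)/\|u_k-u_*\|\to e$. Monotonicity gives
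$$
\langle\tilde u_k-u_*,\tilde v_k-v_*\rangle\ge0,\qquad\langle u_k-u_*,v_k-v_*-\eta\rangle\ge0.
$$
Dividing by $\|u_k-u_*\|$ and passing to the limit, we obtain $\langle e,\eta\rangle=0$. So $H$ is flat, which again contradicts Step 1.

*Step 4: conclusion.* Suppose that $L$ is not injective on an admissible graph $G$. By Step 3, it is not injective on some $G[u_0]$. Apply Step 3 to that graph, with $u$ and $v$ exchanged. We find that $L$ is not injective on an admissible graph $Gr(N_T)$, where $T=N_{G(u_0)}(v_0)$ for some $v_0$. This contradicts Step 2. □

For the rest of this section, $C\subset\mathbb R^d$ is closed and convex, $\bar u\in C$, $\bar w=(\bar u,0)$ and $G=Gr(N_C)$. For an $\mathbb R^d$-valued map $\psi$ that is $C^1$ around $\bar w$, put
$$
h_\psi(p):=\psi(P_Cp,\ p-P_Cp).
$$
We consider the following estimate, with a constant $c>0$:
$$
\|h(p)-h(p')\|\ge c\|p-p'\|\quad\text{whenever }\|p-p'\|\le c\operatorname{dist}(p,C).\tag{4}
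$$

**Lemma 2.2** *Let $L=D\psi(\bar w)$, and suppose that*
$$
-L^*\zeta\in\operatorname*{Limsup}_{\substack{w=(u,v)\to\bar w\\ w\in G,\ v\ne0}}N(G,w)\ \Longrightarrow\ \zeta=0.\tag{5}
$$
*Then $h_\psi$ satisfies (4), for some $c>0$, for all $p,p'$ near $\bar u$. If $\operatorname{int}C=\emptyset$, the restriction on $\|p-p'\|$ can be omitted.*

*Proof* By (5), there are $\tau,\rho>0$ such that $\|L^*\zeta+w^*\|\ge3\tau$ for all unit vectors $\zeta$, all $w\in G\cap U$ and all $w^*\in N(G,w)$, where
$$
U:=\{(u,v)\in\mathbb B(\bar w,\rho):v\ne0\}.
$$
The usual argument shows that $L$ is $\tau$-open on $G$ in $U$. Given $\overline{\mathbb B}(w,r)\subset U$ with $w\in G$, and $\|q-Lw\|\le\tau r$, minimize $\|Lw'-q\|+2\tau\|w'-w\|$ over $G\cap\overline{\mathbb B}(w,r)$. A minimizer satisfies $\|w'-w\|\le r/2$. If $Lw'\ne q$, its optimality condition contradicts the choice of $\tau$.

We claim that, for some $c>0$ and all $w=(u,v)$ and $w'$ in $G$,
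$$
\|w-\bar w\|\le c,\quad\|w-w'\|\le c\|v\|\quad\Longrightarrow\quad\|L(w-w')\|\ge c\|w-w'\|.\tag{6}
$$
Otherwise there are points $w_k=(u_k,v_k)\to\bar w$ and $w_k'$ of $G$ such that
$$
r_k:=\|w_k-w_k'\|>0,\qquad r_k/\|v_k\|\to0,\qquad L(w_k-w_k')/r_k\to0.
$$
Let $H$ be a subsequential limit of $H_k:=(G-w_k)/r_k$. Then $L$ is not injective on $H$. The values of $N_C$ are cones, so
$$
H_k^{\alpha,\beta}=\frac{\alpha}{r_k}\Big(G-\big(u_k,\tfrac\beta\alpha v_k\big)\Big).
$$
For fixed $\alpha,\beta$ and large $k$, the map $L$ is $\tau$-open on this set in $\mathbb B(0,\beta\|v_k\|/r_k)$. Hence it is $\tau$-open on $H^{\alpha,\beta}$, contrary to Proposition 2.1. This proves (6).

If $\operatorname{int}C=\emptyset$, choose $e\perp(C-C)$ with $\|e\|=c/2$. Then $G+(0,e)=G$. Applying (6) to $w+(0,e)$ and $w'+(0,e)$ gives its conclusion for all $w,w'\in G$ near $\bar w$.

Finally, $\psi-L$ is $c/2$-Lipschitz near $\bar w$, and $\|v\|=\operatorname{dist}(u+v,C)$ on $G$. Both assertions now follow from (F1), with a smaller $c$. □

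We shall rescale (4) several times. Suppose that $\operatorname{int}C\ne\emptyset$ and that $h=h_\psi$ satisfies (4) near $u\in\operatorname{bd}C$. Near $u$, the set $C$ is the epigraph of a continuous function in suitable coordinates. So $h$ has a constant orientation outside $C$ near $u$. Put $T=T_C(u)$. Since $(C-u)/t$ increases to a dense subset of $T$ as $t\downarrow0$,
$$
\frac{h(u+tp)-h(u)}t\ \longrightarrow\ h'_u(p):=D\psi(u,0)(P_Tp,P_{T^\circ}p)\tag{7}
$$
locally uniformly in $p$.

We have $\operatorname{dist}(u+tp,C)\ge t\operatorname{dist}(p,T)$. Hence $h'_u$ satisfies (4) on all of $\mathbb R^d$, with $T$ in place of $C$ and with the same $c$. Its orientation outside $T$ is that of $h$ outside $C$. Indeed, on a small ball outside $T$ all the maps in (7) are injective, and the degree is stable under uniform convergence.

**Lemma 2.3** *Suppose that $\operatorname{int}C\neq\emptyset$, $\bar u\in\operatorname{bd}C$, $\psi(u,0)=u$ near $\bar u$, and $h=h_\psi$ satisfies (4) near $\bar u$. Put $M=D_v\psi(\bar w)$ and $K=N_C(\bar u)$, and let $\varepsilon$ be the orientation of $h$ outside $C$.*

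*Then $\varepsilon=\operatorname{sgn}\langle Me,e\rangle$ whenever $e$ generates an exposed ray of $K$. There are $c',r>0$ such that $\|h(p)-\bar u\|\ge c'\|p-\bar u\|$ on $\overline{\mathbb B}(\bar u,r)$. For $q$ near $\bar u$, let $\nu(q)$ be the number of preimages of $q$ in $\mathbb B(\bar u,r)\setminus C$.*

(a) *If $\varepsilon=1$, then $h$ has a Lipschitz local inverse at $\bar u$.*

(b) *If $MK\subset K^\circ$, then $\varepsilon=-1$, $\nu=1$ on $\operatorname{int}C$, and $\nu=0$ elsewhere.*

(c) *In the remaining case, $\nu=2$ on $\operatorname{int}C$, $\nu\le1$ on $\operatorname{bd}C$, and $\nu=1$ outside $C$.*

*In cases* (b) *and* (c)*, the map $h$ is not open on any neighbourhood of $\bar u$.*

*Proof* Put $T=K^\circ$. Lemma 2.1 applies to $h'_{\bar u}=P_T+MP_K$, whose orientation outside $T$ is $\varepsilon$.

A unit vector $e$ generates an exposed ray of $K$ when $N_T(u)=\mathbb R_+e$ for some $u\in T$. Rescaling $h'_{\bar u}$ at this $u$ gives the map
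$$
p\mapsto p+\max\{\langle p,e\rangle,0\}(Me-e).
$$
Its Jacobian determinant on $\{\langle p,e\rangle>0\}$ is $\langle Me,e\rangle$. This proves the first assertion.

The map $h'_{\bar u}$ has no zero on the unit sphere. By (7), the lower estimate holds, and the index of $h$ at $\bar u$ is the number $\iota$ of Lemma 2.1. As in (1),
$$
\iota=\mathbf 1_C(q)+\varepsilon\,\nu(q)\qquad\text{for }q\notin\operatorname{bd}C\text{ near }\bar u.
$$
By Lemma 2.1, $(\varepsilon,\iota)$ equals $(1,1)$, $(-1,0)$ and $(-1,-1)$ in cases (a), (b) and (c), respectively. This determines $\nu$ off $\operatorname{bd}C$. Since $h$ is open outside $C$, the function $\nu$ is lower semicontinuous. On $\operatorname{bd}C$ it is therefore at most the smaller of its interior and exterior values. This proves (b) and (c).

In case (a), it follows that every $q$ near $\bar u$ has exactly one preimage in $\overline{\mathbb B}(\bar u,r)$. The inverse is continuous by compactness. It is the identity on $C$, and it is locally $1/c$-Lipschitz outside $C$ by (4). Every segment meets $C$ in an interval, so the inverse is Lipschitz.

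Finally, let $\varepsilon=-1$, and apply what we have proved at a smooth point $u\in\operatorname{bd}C$ near $\bar u$. The normal cone at $u$ is a ray, so the sign formula shows that (b) holds there. Thus $h$ maps a neighbourhood of $u$ into $C$, and it is not open at $u$. □

## 3 The Number of Solutions of a Generalized Equation

Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ and $f=(f_1,f_2):\mathbb R^n\times\mathbb R^m\to\mathbb R^n\times\mathbb R^m$, where $m=0$ is allowed. We count the solutions $(x,y)$ of
$$
z\in\Phi(x,y):=F(x)\times\{0\}+f(x,y).\tag{8}
$$
Fix $(\bar x,\bar y)$ and $\bar s\in F(\bar x)$, and put $\bar z=(\bar s,0)+f(\bar x,\bar y)$. We use three assumptions.

$(H_1)$ The function $f$ is $C^1$ around $(\bar x,\bar y)$.

$(H_2)$ Near $(\bar x,\bar s)$, the graph of $F$ coincides with that of
$$
x\mapsto Dg(x)^*\partial\sigma_{C_0}(g(x)).
$$
Here $C_0\subset\mathbb R^{n_0}$ is nonempty, closed and convex, $g:\mathbb R^n\to\mathbb R^{n_0}$ is $C^2$ around $\bar x$, $g(\bar x)=0$, and $Dg(\bar x)$ is onto.

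$(H_3)$ For every $z^*=(z_1^*,z_2^*)\in\mathbb R^n\times\mathbb R^m$,
$$
0\in D^*_{\neq}F(\bar x|\bar s)(z_1^*)\times\{0\}+Df(\bar x,\bar y)^*z^*\ \Longrightarrow\ z^*=0.
$$

Assumption $(H_2)$ covers the normal cone mapping of any closed convex cone at the origin, and the subdifferential of any norm at the origin. It also covers the normal cone mapping of any convex set that is $C^2$-cone reducible at $\bar x$ [15, Definition 3.135]. Assumption $(H_3)$ is condition (17) of [1] for $F\times\{0\}$. We do not assume subregularity on the slice $x=\bar x$, as is done there.

We may take $n_0=n$. To do so, complete $g$ to a local diffeomorphism vanishing at $\bar x$, and replace $C_0$ by $C_0\times\{0\}$. Define $\bar\mu\in C_0$ by $Dg(\bar x)^*\bar\mu=\bar s$, and put
$$
C:=C_0\times\mathbb R^m,\qquad\bar u:=(\bar\mu,\bar y),\qquad K:=N_C(\bar u).
$$
For $u=(\mu,y)$ and $v=(\xi,\eta)$, define
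$$
\psi(u,v):=(Dg(x)^*\mu,\eta)+f(x,y),\qquad\text{where } x=g^{-1}(\xi).
$$
Write $D\psi(\bar u,0)=(A,B)$ and $\varphi:=\psi(\cdot,0)$.

The matrix $A$ is invertible exactly when $m=0$ or $D_yf_2(\bar x,\bar y)$ is invertible. In that case we put $M:=A^{-1}B$, and we let $Z$ be the image under $\varphi$ of a small neighbourhood of $\bar u$ in $C$. Near $\bar z$, the set $Z$ consists of those $z$ for which (8) has a nearby solution with $x=\bar x$. For example, if $m=0$ and $g(x)=x-\bar x$, then $M=Df(\bar x)$, $K$ is the critical cone, and $Z$ agrees with $\Phi(\bar x)$ near $\bar z$.

**Theorem 3.1** *Assume $(H_1)$–$(H_3)$, and suppose that $m=0$ or that $D_yf_2(\bar x,\bar y)$ is invertible. Then $\Phi$ is strongly subregular at $(\bar x,\bar y,\bar z)$. Moreover, one row of the following table gives the number of solutions of (8) in any sufficiently small neighbourhood of $(\bar x,\bar y)$, for all $z$ close enough to $\bar z$.*

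| Case | $z\in\operatorname{int}Z$ | $z\in\operatorname{bd}Z$ | $z\notin Z$ |
|---|---|---|---|
| regular | 1 | 1 | 1 |
| fold | 2 | 1 | 0 |
| pleat | 3 | 1 or 2 | 1 |

*In the regular case, $\Phi$ is strongly regular at $(\bar x,\bar y,\bar z)$. In the other two cases, it is not metrically regular there.*

*The regular case occurs if $\operatorname{int}C=\emptyset$ or $K=\{0\}$. Otherwise, let $e$ generate any exposed ray of $K$. Then the regular case occurs if and only if $\langle Me,e\rangle>0$, and the fold occurs if and only if $\langle Mv,v'\rangle\le0$ for all $v,v'\in K$.*

*Proof* The map $\Theta(u,v):=(g^{-1}(\xi),y,\psi(u,v))$ is a $C^1$ diffeomorphism near $\bar w=(\bar u,0)$. Recall that $\mu\in\partial\sigma_{C_0}(\xi)$ if and only if $\xi\in N_{C_0}(\mu)$. Hence $\Theta$ locally maps $G=Gr(N_C)$ onto $Gr(\Phi)$. By (F1), the nearby solutions of (8) correspond bijectively to the nearby solutions of $h_\psi(p)=z$. In this correspondence, $x=\bar x$ if and only if $p\in C$.

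We verify (5) for $L=(A,B)$. Suppose that $w_k^*\in N(G,w_k)$, $w_k\to\bar w$, $v_k\ne0$ and $w_k^*\to-L^*\zeta$. We can write
$$
w_k^*=D\Theta(w_k)^*\pi_k,\qquad\pi_k\in N(Gr(\Phi),\Theta(w_k)).
$$
Since $D\Theta(\bar w)^*(0,0,-\zeta)=-L^*\zeta$, we have $\pi_k\to(0,0,-\zeta)$. At a graph point with $z=(s,0)+f(x,y)$, the sum rule [1, Lemma 2.2] reads
$$
D^*\Phi(x,y|z)(z^*)=D^*F(x|s)(z_1^*)\times\{0\}+Df(x,y)^*z^*.
$$
The $x$-component of $\Theta(w_k)$ differs from $\bar x$. Passing to the limit, we see that $\zeta$ satisfies the inclusion in $(H_3)$, so $\zeta=0$. Thus Lemma 2.2 applies. Up to this point, we have not used the invertibility of $A$.

If $\operatorname{int}C=\emptyset$, then $h_\psi$ has a Lipschitz local inverse by Lemma 2.2 and (F2). If $K=\{0\}$, then $\bar u\in\operatorname{int}C$, and $h_\psi$ locally equals the diffeomorphism $\varphi$. In both situations $\Phi$ is strongly regular.

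Otherwise, apply Lemma 2.3 to $\varphi^{-1}\circ\psi$. Its derivative at $\bar w$ is $(I,M)$, and (4) persists with a smaller constant. The lower estimate in that lemma gives
$$
\|(x,y)-(\bar x,\bar y)\|\le\kappa\|z-\bar z\|
$$
for some $\kappa$ and all points of $Gr(\Phi)$ near $(\bar x,\bar y,\bar z)$. This is equivalent to strong subregularity. With $q=\varphi^{-1}(z)$, the number of solutions is $\mathbf 1_C(q)+\nu(q)$. Cases (a), (b) and (c) of the lemma give the three rows and the stated tests. Finally, metric regularity of $\Phi$ would make $h_\psi$ open near $\bar u$, which is impossible in cases (b) and (c). □

The Mordukhovich criterion implies $(H_3)$. So, for variational inequalities, the equivalence of metric and strong regularity proved in [5,7] corresponds to the first row.

When $D_yf_2(\bar x,\bar y)$ is singular, the slice $x=\bar x$ can carry infinitely many solutions. The bound off the slice remains valid.

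**Theorem 3.2** *Assume $(H_1)$–$(H_3)$. There are neighbourhoods $V$ of $(\bar x,\bar y)$ and $W$ of $\bar z$ such that, for every $z\in W$, equation (8) has at most two solutions $(x,y)\in V$ with $x\ne\bar x$.*

*Proof* By the first part of the preceding proof, (5) holds. It suffices to show that $h=h_\psi$ takes each value at most twice outside $C$, near $\bar u$. This is clear if $\bar u\in\operatorname{int}C$. It follows from Lemma 2.2 if $\operatorname{int}C=\emptyset$, and from Lemma 2.3 if $A$ is invertible. We therefore assume that $\operatorname{int}C\ne\emptyset$, $\bar u\in\operatorname{bd}C$ and $A$ is singular.

By Lemma 2.2, both $h$ and $h_L$ satisfy (4) on a ball $U$ centred at $\bar u$. Let $e$ be the unit normal at a smooth point of $U\cap\operatorname{bd}C$. Rescale $h_L$ at that point, and use (4) with $p=e$ and $p'=e+u'$, where $u'\perp e$ is small. This gives
$$
\|Au'\|\ge c\|u'\|\qquad\text{for all }u'\perp e.
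$$
Hence $\ker A=\mathbb Ra$ for a unit vector $a$. Decomposing $a$ along $e$ and $e^\perp$, we get
$$
|\langle a,e\rangle|\ge\delta:=\frac{c}{c+\|A\|}.\tag{9}
$$

Within $U$, the set $C$ is the intersection of its supporting half-spaces at these smooth points. To see this, join a point $p\in U\setminus C$ to a point of $U\cap\operatorname{int}C$ by a segment. Every supporting half-space at the point where the segment crosses $\operatorname{bd}C$ excludes $p$. Since $N_C$ has closed graph, so does the supporting half-space at any sufficiently close smooth point.

Choose $b\notin\operatorname{range}A$ with $\|b\|\le c/2$, and put
$$
\psi^t(u,v):=\psi(u,v)+t\langle a,u-\bar u\rangle b,\qquad -1\le t\le1.
$$
All the maps $h_{\psi^t}$ satisfy (4) with constant $c/2$, so they have the same orientation outside $C$. The matrices $A\pm ba^\top$ are invertible. Their determinants have opposite signs, because $\det(A+tba^\top)$ is affine in $t$ and vanishes at $0$.

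Put $\tilde h=h_{\psi^1}$ and $\tilde\varphi=\psi^1(\cdot,0)$. After changing the sign of $b$ if necessary, $\tilde\varphi^{-1}\circ\tilde h$ has orientation $1$ outside $C$. By Lemma 2.3(a), $\tilde h$ is a local homeomorphism at $\bar u$.

Take a small ball $W'$ centred at $\bar z$ on which both local inverses are defined, with values in $U$. Since $\tilde h=\tilde\varphi$ on $C$,
$$
E:=\{q\in W':\tilde h^{-1}(q)\in C\}=\{q\in W':\tilde\varphi^{-1}(q)\in C\}.
$$
As $D\tilde\varphi(\bar u)a=b$, we may assume that $\|D(\tilde\varphi^{-1})(q)b-a\|<\delta$ on $W'$.

Let $\ell$ be the intersection of $W'$ with a line parallel to $b$. By (9), each function $\langle e,\tilde\varphi^{-1}(\cdot)\rangle$ is strictly monotone on $\ell$. Hence $\ell\cap E$ is an interval, and $\ell\setminus E$ has at most two components.

The map $h\circ\tilde h^{-1}$ moves every point parallel to $b$, so each of its fibres lies in a single $\ell$. On a component of $\ell\setminus E$, it is a continuous, locally injective map from an interval to a line, and is therefore injective. Each fibre thus has at most two points outside $E$. □

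The first example shows that folds and pleats occur for nonpolyhedral cones of arbitrarily large dimension. In particular, the bounds in both theorems are attained.

*Example 3.1* Let $K$ be a product of two cones of positive semidefinite matrices, and let $a=(I,\pm I)$. Consider
$$
\Phi(x)=x-2\langle a,x\rangle a+N_K(x)
$$
at $(\bar x,\bar z)=(0,0)$. The solutions of $z\in\Phi(x)$ are the points $x=P_K(z+2ta)$, where $t=\langle a,x\rangle$ solves
$$
\operatorname{tr}(z_1+2tI)_+\pm\operatorname{tr}(z_2\pm2tI)_+-t=0.
$$
Here $(\cdot)_+$ is the positive part of a symmetric matrix. The left side is $\|a\|$-Lipschitz in $z$. Near a solution with $x\ne0$, some eigenvalue is positive, so the slope in $t$ is at least $1$. Hence $\Phi$ is strongly regular at every graph point with $x\ne0$, with constant $\kappa=1+2\|a\|^2$. At such points, $\|z^*\|\le\kappa\|x^*\|$ for all $x^*\in D^*\Phi(x|z)(z^*)$. This gives $(H_3)$.

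Here $Mv=v-2\langle a,v\rangle a$, and $\langle Me,e\rangle=-1$ for each unit vector $e\in K$ of rank one. With the upper sign, $\langle Mv,v'\rangle\le0$ on $K\times K$, and we have a fold. With the lower sign, $\langle M(I,0),(0,I)\rangle>0$, and we have a pleat.

The second example shows that $(H_2)$ cannot be replaced by convexity of the potential. Examples of this kind are known in the study of metric regularity; see [16] and, for normal cone mappings, [7, Sect. 5].

*Example 3.2* In polar coordinates on $\mathbb R^2$, let $\phi=r^2\cos k\theta$, with an integer $k\ge2$. For large $\lambda$, the map $F(x)=\nabla\phi(x)+\lambda x$ is the gradient of a convex function. Take $f(x)=-\lambda x$, so that $\Phi=\nabla\phi$. Off the origin, the Hessian of $\phi$ is bounded and has determinant
$$
2(2-k^2)\cos^2k\theta-k^2\sin^2k\theta\le-4.
$$
So $(H_3)$ holds at the origin. However, $\nabla\phi=re^{i\theta}(2\cos k\theta-ik\sin k\theta)$ has degree $1-k$. Every small $z\ne0$ therefore has $k-1$ nearby preimages.

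## 4 Application to Nash and Cournot Games

We first show that folds and pleats cannot occur at a Nash equilibrium when the variable $x$ contains all the strategies. Suppose that player $i$ minimizes
$$
\vartheta_i(x)+\sigma_{C_i}(g_i(x_i))
$$
with respect to $x_i$, where $\vartheta_i$ is $C^2$ and $(C_i,g_i)$ is as in $(H_2)$ at $\bar x_i$. The stationarity conditions have the form (8), with $m=0$, $\bar z=0$ and
$$
F(x)=\prod_i Dg_i(x_i)^*\partial\sigma_{C_i}(g_i(x_i)),\qquad f=(\nabla_{x_i}\vartheta_i)_i.
$$

**Theorem 4.1** *If $\bar x$ is a local Nash equilibrium of this game, then $(H_3)$ holds if and only if $\Phi$ is strongly regular at $(\bar x,0)$.*

*Proof* Strong regularity implies the Mordukhovich criterion, and hence $(H_3)$. Conversely, assume $(H_3)$, and complete each $g_i$ separately to a local diffeomorphism. By Theorem 3.1, we may suppose that $\operatorname{int}C\ne\emptyset$ and $K\ne\{0\}$.

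The cone $K$ is a product, so a generator $e$ of an exposed ray has only one nonzero block, say the $i$th. Then $x(t)=g^{-1}(te)$, for small $t\ge0$, is a deviation of player $i$ alone, and $\sigma_{C_i}(te_i)=t\langle\bar\mu,e\rangle$. Since $A=Dg(\bar x)^*$, the derivative of this player's loss along the deviation is
$$
\langle f(x(t)),x'(t)\rangle+\langle\bar\mu,e\rangle=\langle\psi(\bar\mu,te),x'(t)\rangle=t\langle Me,e\rangle+o(t).
$$
Local optimality gives $\langle Me,e\rangle\ge0$. This number is nonzero by Lemma 2.3, so the regular case occurs. □

The situation changes when some strategies are placed in the variable $y$. To show this, we compute $(H_3)$ for sign constraints. We denote by $J$ the set of indices of the components of $y$.

**Lemma 4.1** *Assume $(H_1)$. Let $F=N_{\bar x+K_0}$, where $K_0$ is a product of factors $\mathbb R_+$, $\mathbb R_-$ and $\{0\}$. Let $I_0\neq\emptyset$ index the half-line factors, and suppose that $\bar s_i=0$ for $i\in I_0$. Then $(H_3)$ holds if and only if the principal minors of $Df(\bar x,\bar y)$ indexed by $S\cup J$, with $\emptyset\ne S\subset I_0$, are all positive or all negative.*

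*Proof* For $k\in I_0$, define $F^k$ by replacing the $k$th factor of $K_0$ with $\mathbb R$. Near a point of $Gr(F)$ with $x_k\ne\bar x_k$, the graphs of $F$ and $F^k$ agree. The latter graph is invariant under translations in $x_k$. Therefore
$$
D^*_{\ne}F(\bar x|\bar s)(s^*)=\bigcup_{k\in I_0}D^*F^k(\bar x|\bar s)(s^*).
$$
So $(H_3)$ says that each mapping $F^k\times\{0\}+f$ satisfies the Mordukhovich criterion.

By [5,6], a polyhedral variational inequality satisfies this criterion if and only if the compressions of its Jacobian to the spans of the faces of the critical cone have determinants of the same nonzero sign. For $F^k$, these determinants are the minors indexed by $S\cup J$ with $k\in S\subset I_0$. Each of these families contains $S=I_0$, so the sign does not depend on $k$. □

We now consider a Cournot game as in [1, Sect. 4], with any number of firms and a nonlinear price $p$. Firm $i$ minimizes
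$$
c_i(x_i)-x_ip(X)-z_ix_i,\qquad X=\sum_jx_j,
$$
where $z_i$ is a unit subsidy. The cost $c_i$ is convex and equals $+\infty$ outside a compact capacity interval. On each of finitely many closed subintervals it agrees with a $C^2$ function, and its derivative jumps at each breakpoint.

Let $\bar x$ be a stationary point for $z=0$, with total output $\bar X$. We assume that $p$ is $C^2$ near $\bar X$ and that $p'(\bar X)<0$.

Let $J$ be the set of firms whose cost is $C^2$ near $\bar x_i$. Their outputs form the variable $y$ of (8), and the other outputs form the variable $x$. For $i\notin J$, the set $\partial c_i(\bar x_i)$ is a nondegenerate interval. Let $I_+$ and $I_-$ be the sets of those $i\notin J$ whose marginal revenue $p(\bar X)+\bar x_ip'(\bar X)$ is its upper and its lower endpoint, respectively. We assume that $I_0:=I_+\cup I_-$ is nonempty.

For $i$ in $I_+$, $I_-$ or $J$, let $d_i$ be the right, left or ordinary second derivative of $c_i$ at $\bar x_i$, respectively. Put
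$$
a_i:=d_i-p'(\bar X)>0,\qquad\theta_i:=\frac{p'(\bar X)+\bar x_ip''(\bar X)}{a_i},\qquad\Delta(S):=1-\sum_{i\in S\cup J}\theta_i.
$$

**Theorem 4.2** *The stationarity system of this game satisfies $(H_3)$ if and only if the numbers $\Delta(S)$, with $\emptyset\ne S\subset I_0$, are all positive or all negative. Suppose that this holds and that $\Delta(\emptyset)\ne0$.*

1. *If $\Delta(\emptyset)$ has the same sign as these numbers, the system is strongly regular.*
2. *If it has the opposite sign and one of $I_+,I_-$ is empty, the system is a fold.*
3. *If it has the opposite sign and both sets are nonempty, the system is a pleat.*

*Proof* Move the derivatives of the relevant $C^2$ pieces of the costs into $f$. By the sum rule, this does not affect $(H_3)$. Locally, $F$ then has the form in Lemma 4.1, with factors $\mathbb R_+$ on $I_+$ and $\mathbb R_-$ on $I_-$. Thus $(H_2)$ holds with $g$ a translation and $C_0=K_0^\circ$. We have $\operatorname{int}C\ne\emptyset$ and $K=K_0\times\{0\}$.

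For $i,k\in I_0\cup J$, the entries of $Df$ are $a_i(\delta_{ik}-\theta_i)$. The principal minor indexed by $S\cup J$ is $\Delta(S)\prod_{i\in S\cup J}a_i$. Lemma 4.1 gives the first assertion, and Theorem 3.1 applies when $\Delta(\emptyset)\ne0$.

The block of $M=A^{-1}B$ indexed by $I_0$ is the Schur complement obtained by eliminating $J$:
$$
M_{ik}=a_i\Big(\delta_{ik}-\frac{\theta_i}{\Delta(\emptyset)}\Big),\qquad M_{ii}=a_i\frac{\Delta(\{i\})}{\Delta(\emptyset)}.
$$
In case 1 the diagonal entries are positive, so the system is strongly regular. Otherwise $\theta_i/\Delta(\emptyset)>1$ for every $i\in I_0$, and all entries of this block are negative. Then $\langle Mv,v'\rangle\le0$ on $K\times K$ exactly when one of $I_+,I_-$ is empty. □

*Example 4.1* Take three firms with capacities greater than $1$, and let
$$
\bar x=(1,1,1),\qquad p(3)=3,\qquad p'(3)=-1,\qquad p''(3)=5/3.
$$
The costs are piecewise linear. At output $1$, the marginal cost of firm 1 jumps from $1$ to $2$, and that of firm 2 jumps from $2$ to $3$. Firm 3 has constant marginal cost $2$.

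Then $I_+=\{1\}$, $I_-=\{2\}$, $J=\{3\}$ and $\theta_i=2/3$. Hence
$$
\Delta(\emptyset)=\tfrac13,\qquad\Delta(\{1\})=\Delta(\{2\})=-\tfrac13,\qquad\Delta(\{1,2\})=-1,
$$
and the system is a pleat. Since $-2p'(3)-p''(3)=1/3>0$, each firm's loss is strictly convex in its own output near $\bar x$. All nearby stationary points are therefore local Nash equilibria. There are arbitrarily small vectors $z$ for which the game has exactly three local equilibria near $\bar x$.

## 5 Conclusions

For square generalized equations satisfying $(H_1)$ and $(H_2)$, the punctured coderivative condition limits the number of nearby solutions off the slice to two. When the auxiliary block is invertible or absent, the only irregular behaviours it admits are the fold and the pleat. These bounds are attained and do not depend on the dimension or on the convex set. The proofs use the Brouwer degree and an induction on the dimension, and we do not know whether they have an analogue in Hilbert spaces.
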